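\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of hierarchical exact controllability\\
for fourth order parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Stackelberg--Nash controllability theorem of You and Li
for clamped fourth order parabolic equations with one leader and two followers. The
followers' controls must be sufficiently expensive, and their targets must approach the
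prescribed trajectory fast enough. Their observation sets must meet the leader's region
and either coincide or differ on an open part of it. In the second case we also need a
connectedness condition, which holds if the leader's region is connected. This includes
every configuration covered by the original proof. The main point is to choose two
Carleman weights that are ordered. One Carleman estimate for a single equation and one
absorption argument then treat all configurations together. We obtain Nash equilibria
for linear equations and Nash quasi-equilibria for globally Lipschitz nonlinearities,
using Clarke's gradient when the nonlinearity is not $C^1$.
\end{abstract}

\section{Introduction}

A system that is steered by several agents with different aims has no single cost to
minimize, and one looks for an equilibrium instead. In a Stackelberg--Nash strategy the
agents are ranked. The leader announces a control, and the followers answer with a Nash
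equilibrium of their own costs. The question is whether the leader, who anticipates this
answer, can still bring the state to a prescribed position.

For partial differential equations the subject goes back to Lions \cite{L} and to D\'iaz
and Lions \cite{DL}, who studied approximate controllability. Araruna, Fern\'andez-Cara
and Santos \cite{AFS} obtained exact controllability to trajectories of the heat equation
when the followers observe the same set. Together with Guerrero \cite{AFGS}, they treated
different observation sets by means of two Carleman weights that agree outside the
leader's region. This method remains in use; see \cite{CSSV} for a recent application to
a Stefan problem.

For fourth order equations in several dimensions, global Carleman estimates are due to
Guerrero and Kassab \cite{GK} and to Kassab \cite{K}. You and Li \cite{YL} combined them
with the method of \cite{AFS,AFGS} to prove hierarchical exact controllability. Related
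results concern the Kuramoto--Sivashinsky equation \cite{CS} and coupled fourth order
systems with a common observation set \cite{LZ}.

In this paper we give a simpler proof of the main result of You and Li
\cite[Theorems 3.4 and 4.3]{YL}. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain
with $C^4$ boundary $\Gamma$, let $T>0$, and put $Q=\Omega\times(0,T)$ and
$\Sigma=\Gamma\times(0,T)$. The state equation is
\begin{equation}\label{state}
\begin{cases}
u_t+\Delta^2u+au+B\cdot\nabla u
 =F(u,\nabla u)+f\chi_{\cO}+v_1\chi_{\cO_1}+v_2\chi_{\cO_2}&\text{in }Q,\\
u=\partial u/\partial\vec n=0&\text{on }\Sigma,\\
u(0)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $a\in L^\infty(Q)$, $B\in L^\infty(Q)^n$, $u_0\in L^2(\Omega)$, the function
$F:\R^{n+1}\to\R$ is globally Lipschitz, and the controls are square integrable. The
followers $v_1,v_2$ and the leader $f$ have the costs
\[
J_i(f;v_1,v_2)=\frac{\alpha_i}2\int_0^T\!\!\int_{\cO_{i,d}}|u-\zeta_{i,d}|^2
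 +\frac{\mu_i}2\int_0^T\!\!\int_{\cO_i}|v_i|^2,
\qquad J(f)=\frac12\int_0^T\!\!\int_{\cO}|f|^2.
\]
The sets $\cO,\cO_i,\cO_{i,d}\subset\Omega$ are open and nonempty, $\alpha_i,\mu_i>0$, and
$\zeta_{i,d}\in L^2(\cO_{i,d}\times(0,T))$. The pair $(v_1,v_2)$ is a \emph{Nash
equilibrium} for $f$ if each $v_i$ minimizes $J_i$ when the other two controls are held
fixed. Let $\bar u$ be the solution of \eqref{state} with zero controls and initial value
$\bar u_0\in L^2(\Omega)$. We seek a leader for which the state at equilibrium satisfies
\begin{equation}\label{goal}
u(T)=\bar u(T).
\end{equation}

We assume one of the following geometric conditions.
\begin{itemize}
\item[(H1)] $\cO_{1,d}=\cO_{2,d}$, and this set meets $\cO$.
\item[(H2)] Possibly after interchanging the followers, there is a connected open set
$U\subset\Omega$, with $U\cap\cO_2\subset\cO$, that meets both $\cO\cap\cO_{1,d}$ and
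$(\cO\cap\cO_{2,d})\setminus\overline{\cO_{1,d}}$.
\end{itemize}
Theorems \ref{linear} and \ref{semilinear} provide the leader when the ratios
$\alpha_i/\mu_i$ are small and $\zeta_{i,d}-\bar u$ decays fast enough as $t\to T$. As in
\cite{YL}, the followers in the semi-linear theorem form a quasi-equilibrium, which means
that they satisfy the first order optimality conditions. The separate question of when a
quasi-equilibrium is an equilibrium \cite[Theorem 4.4]{YL} is not considered here.

Two hypotheses printed in \cite{YL} need to be made precise. First, in place of (H2) it
is assumed there that both observation sets meet $\cO$ and that
\begin{equation}\label{printed}
\cO_{1,d}\cap\cO\ne\cO_{2,d}\cap\cO.
\end{equation}
This gives (H2), with $U=\cO$, if $\cO$ is connected and each $\cO_{i,d}$ is the interior
of its closure. For arbitrary open sets, \eqref{printed} can always be arranged by
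deleting one point from $\cO_{1,d}$, which does not change the control problem. We do not
prove the theorem under that literal reading. Neither does \cite{YL}: the proof there uses
properties that imply (H2), as Remark \ref{compare} shows. Second, the optimality
conditions contain the derivative of $F$, although $F$ is only assumed to be in
$W^{1,\infty}$. When $F$ is not $C^1$, we read this derivative as a selection of Clarke's
gradient.

The difficulty lies in an observability inequality for a forward--backward system. In
\cite{YL} it is proved in three geometric cases, two of which use the weights of
\cite{AFGS}. These weights cannot be compared inside $\cO$, so the adjoint state is cut
off there. The resulting commutator calls for a second Carleman estimate, with
third order derivatives in the source. We construct \emph{ordered} weights instead
(Lemma \ref{ordered}). The cut-off equation and the estimate with third order sources are
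then unnecessary, and the three cases become one. A pointwise energy bound also replaces
the second family of weights used near $t=0$. The only Carleman estimate we quote is the
one for a single equation with an $L^2$ source. As by-products, we do not need the
assumption $\zeta_{1,d}=\zeta_{2,d}$ made in \cite{YL} under (H1), and our threshold for
$\alpha_i/\mu_i$ does not depend on the control and observation sets.

Several ingredients are borrowed. The reduction to observability and the combinations of
adjoint states come from \cite{AFS,AFGS,YL}. The removal of a local term by integration by
parts is the usual device for cascade systems \cite{dT}. Olive \cite{O} used ordered
weights for block triangular systems. Our coupling goes both ways, so our weights must in
addition agree outside $U$. To construct them we move critical points by a
diffeomorphism, as Fursikov and Imanuvilov do \cite{FI}.

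Section 2 contains the weights and the estimates for a single equation. Section 3 treats
$F\equiv0$, and Section 4 deduces the semi-linear result by a fixed point argument.

\section{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_\omega$ and $|\cdot|_2$ for the norms of $L^2(Q)$,
$L^2(\omega\times(0,T))$ and $L^2(\Omega)$, and we put $Dz=(z,\nabla z)$. Solutions are
taken in
\[
X=\{z\in L^2(0,T;H^2_0(\Omega)):z_t\in L^2(0,T;H^{-2}(\Omega))\},
\]
which encodes the boundary conditions. This space embeds continuously in
$C([0,T];L^2(\Omega))$ and compactly in $Y=L^2(0,T;H^1_0(\Omega))$.

Let $\mathcal L_M$ be the class of operators
\[
Lz=z_t+\Delta^2z+c_0z+c_1\cdot\nabla z,\qquad \|(c_0,c_1)\|_{L^\infty(Q)}\le M,
\]
with adjoints $L^*z=-z_t+\Delta^2z+c_0z-\nabla\cdot(c_1z)$. We use the standard energy
theory. The forward problem for $L$ and the backward problem for $L^*$ are well posed in
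$X$, uniformly in $L\in\mathcal L_M$, for data in $L^2(\Omega)$ and sources in
$L^2(0,T;H^{-2}(\Omega))$. Problem \eqref{state} is also well posed in $X$. Since
$|\nabla z|_2^2\le|z|_2|\Delta z|_2$, Gronwall's lemma gives a constant $E=E(M,T)$ such
that, for $0<t\le T$,
\begin{equation}\label{energy}
\sup_{[0,t]}|z|_2\le E\Big(|z(0)|_2+\int_0^t|Lz|_2\Big),\qquad
\sup_{[0,t]}|z|_2\le E\Big(|z(t)|_2+\int_0^t|L^*z|_2\Big).
\end{equation}

Given an open set $\omega\subset\Omega$, call $\eta\in C^4(\overline\Omega)$ an
\emph{$\omega$-weight} if $\eta>0$ in $\Omega$, $\eta=0$ on $\Gamma$, and
$\nabla\eta\ne0$ on $\overline\Omega\setminus\omega$.

\begin{lemma}[\cite{FI}]\label{FI}
Every nonempty open set $\omega\subset\Omega$ has an $\omega$-weight.
\end{lemma}

\begin{lemma}\label{ordered}
Let $U\subset\Omega$ be open and connected, and let $\omega_1,\omega_2\subset U$ be open
and nonempty. There are $\omega_j$-weights $\eta_j$, $j=1,2$, with the same maximum, such
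that
\[
\eta_1\le\eta_2\ \text{ outside }\omega_1,\qquad \eta_1=\eta_2\ \text{ outside }U.
\]
\end{lemma}

\begin{proof}
Take a $U$-weight $b$, and a function $0\le\kappa\in C_c^\infty(U)$ equal to $1$ on an
open neighbourhood $V$ of the critical set of $b$. By Sard's theorem the map $\nabla b$
has regular values $y_1\ne y_2$ arbitrarily close to $0$. Put
\[
b_1=b-\kappa\,y_1\cdot x,\qquad
b_2=b-\kappa\,y_2\cdot x+\kappa\max_{x'\in\overline\Omega}|(y_2-y_1)\cdot x'|.
\]
Then $b_1\le b_2$, with equality outside $U$. For small $y_1,y_2$, both functions are
positive in $\Omega$ and have no critical point in $\overline\Omega\setminus V$. The
critical set of $b_j$ is therefore $Z_j=\{x\in V:\nabla b(x)=y_j\}$. It is compact and
discrete, hence finite, and $Z_1\cap Z_2=\emptyset$.

There is a smooth diffeomorphism $\Phi$ of $\R^n$, equal to the identity outside a compact
subset of $U$, with $\Phi(Z_j)\subset\omega_j$ for both $j$. Indeed, the compactly
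supported diffeomorphisms of a connected open set act transitively on it \cite[\S4]{M}.
Since $n\ge2$, the set $U$ stays connected when finitely many points are removed, so the
points can be moved one at a time.

The functions $\eta_j=b_j\circ\Phi^{-1}$ are $\omega_j$-weights, and $\eta_1\le\eta_2$
with equality outside $U$. Finally, add to $\eta_1$ a nonnegative bump function supported
in $\omega_1$, scaled so that the two maxima become equal.
\end{proof}

Given an $\omega$-weight $\eta$ and parameters $\lambda>0$ and $s\ge\max\{1,T\}$, put
\[
\tau=\frac s{\sqrt{t(T-t)}},\qquad
\rho=\exp\Big(-\tau\big(e^{4\lambda\max\eta}-e^{\lambda(2\max\eta+\eta)}\big)\Big),
\]
\[
I(z)=\|\tau^3\rho z\|+\|\tau^2\rho\nabla z\|+\|\tau\rho\nabla^2z\|
 +\|\tau^{1/2}\rho\nabla\Delta z\|.
\]
The next lemma is the Carleman estimate of Guerrero and Kassab; see \cite{GK} for the
boundary conditions $z=\Delta z=0$ and \cite{K} for the clamped ones. It is also an
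external input of \cite{YL}. We state it in the form used there, with the powers of
$\lambda$ included in the constant. The two signs are equivalent under $t\mapsto T-t$.

\begin{lemma}[\cite{GK,K}]\label{carleman}
Let $\eta$ be an $\omega$-weight. For every sufficiently large $\lambda$ there are $s_0$
and $C$ such that
\[
I(z)\le C\big(\|\rho g\|+\|\tau^{7/2}\rho z\|_\omega\big)
\]
whenever $s\ge s_0$, $z\in X$ and $\pm z_t+\Delta^2z=g\in L^2(Q)$.
\end{lemma}

From now on $\lambda$ is fixed, large enough for the weights in use. Constants $C$ are
independent of $s$, while constants $C_s$ may depend on it. We have $\tau\ge2s/T\ge1$ and
$e^{-C\tau}\le\rho\le e^{-\tau/C}$, so each product $\tau^k\rho$ is bounded. For
$r=\tau^k\rho^l$ with fixed $k,l\ge0$, differentiation gives
\begin{equation}\label{derivatives}
|r_t|\le C\tau^3r,\qquad |\nabla^jr|\le C\tau^jr\quad(1\le j\le4).
\end{equation}

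Since $c_1$ is merely bounded, the operator $L^*$ requires a source in divergence form.
Estimates of this kind are known \cite{IY,K}. The one we need follows from Lemma
\ref{carleman} by subtracting the solution of a damped equation.

\begin{lemma}\label{divergence}
With $\eta,\lambda,s$ as in Lemma \ref{carleman}, let $z\in X$ satisfy
$-z_t+\Delta^2z=g+\nabla\cdot G$, where $g\in L^2(Q)$ and $G\in L^2(Q)^n$. Then
\[
\|\tau^3\rho z\|\le C\big(\|\rho g\|+\|\tau\rho G\|+\|\tau^{7/2}\rho z\|_\omega\big).
\]
\end{lemma}

\begin{proof}
By density and continuous dependence we may assume that $G\in C_c^\infty(Q)^n$. For a
constant $N\ge1$, let $p$ be the clamped solution of
\[
-p_t+\Delta^2p+N\tau^4p=\nabla\cdot G,\qquad p=0\ \text{ for $t$ near $T$}.
\]
Near $t=0$ the source vanishes and $\tau^4\ge t^{-2}$, so $|p(t)|_2=O(e^{-1/t})$. Hence
$\tau^4p\in L^2(Q)$ and $p\in X$.

Put $r=\tau^2\rho$ and $y=rp$, and test the equation with $ry$. By \eqref{derivatives},
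the time derivative contributes $\int_Qrr_tp^2\ge-C\|\tau^2y\|^2$. Moreover, both
$r\Delta p$ and $r^{-1}\Delta(ry)$ equal $\Delta y+O(\tau|\nabla y|+\tau^2|y|)$, and
$|\nabla(ry)|\le C\tau\rho\,(\tau|\nabla y|+\tau^2|y|)$. Thus
\[
\tfrac12\|\Delta y\|^2+N\|\tau^2y\|^2
 \le\|\tau\rho G\|^2+C\big(\|\tau\nabla y\|^2+\|\tau^2y\|^2\big),
\]
with $C$ independent of $N$. As $\|\tau\nabla y\|^2\le\|\Delta y\|\,\|\tau^2y\|$, a large
$N$, independent of $s$, gives
\[
\|\tau^4\rho p\|=\|\tau^2y\|\le\|\tau\rho G\|.
\]
Now apply Lemma \ref{carleman} to $z-p$, whose source is $g+N\tau^4p$, and keep only
$\|\tau^3\rho(z-p)\|$ on the left. Every term containing $p$ is at most
$C\|\tau^4\rho p\|$.
\end{proof}

\section{The linear case}

Put $w=u-\bar u$, $w_0=u_0-\bar u_0$, $w_{i,d}=\zeta_{i,d}-\bar u$ and
$\eps_i=\alpha_i/\mu_i$, so that \eqref{goal} becomes $w(T)=0$. Let $L_0$ be the operator
on the left of \eqref{state}, and let $M\ge\|(a,B)\|_{L^\infty(Q)}$. With $E=E(M,T)$ from
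\eqref{energy}, our only smallness condition is
\begin{equation}\label{small}
(\eps_1+\eps_2)E^2T^2\le\tfrac12.
\end{equation}
Below, the constants $C$ and $K$ depend only on $\Omega$, $T$, $M$ and the sets
$\cO,\cO_i,\cO_{i,d}$.

\subsection{Nash equilibrium}

With Section 4 in mind, we allow two operators $L,\tilde L\in\mathcal L_M$ in the system
\begin{equation}\label{opt}
\begin{cases}
Lw=f\chi_{\cO}-\sum_i\eps_i\phi_i\chi_{\cO_i},&w(0)=w_0,\\
\tilde L^*\phi_i=(w-w_{i,d})\chi_{\cO_{i,d}},&\phi_i(T)=0\quad(i=1,2)
\end{cases}
\end{equation}
and in its adjoint
\begin{equation}\label{adj}
\begin{cases}
L^*\psi=\sum_i\gamma_i\chi_{\cO_{i,d}},&\psi(T)=\psi_T\in L^2(\Omega),\\
\tilde L\gamma_i=-\eps_i\psi\chi_{\cO_i},&\gamma_i(0)=0\quad(i=1,2).
\end{cases}
\end{equation}

\begin{proposition}\label{nash}
Under \eqref{small}, each of these systems has a unique solution in $X^3$, and
\begin{equation}\label{apriori}
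\|w\|_X+\sum_i\|\phi_i\|_X
 \le C\Big(|w_0|_2+\|f\|_{\cO}+\sum_i\|w_{i,d}\|_{\cO_{i,d}}\Big).
\end{equation}
If $F\equiv0$, every leader has exactly one Nash equilibrium. It is
$v_i=-\eps_i\phi_i|_{\cO_i\times(0,T)}$, where $L=\tilde L=L_0$ in \eqref{opt}.
\end{proposition}

\begin{proof}
Given $w\in C([0,T];L^2(\Omega))$, solve the second line of \eqref{opt} and then the
first. By \eqref{energy} and \eqref{small}, this defines a contraction of ratio $1/2$.
Existence, uniqueness and \eqref{apriori} follow. The same argument applies to
\eqref{adj}.

Let $F\equiv0$, let $w$ correspond to the controls $(f,v_1,v_2)$, and define $\phi_i$ by
the second line of \eqref{opt} with $\tilde L=L_0$. The derivative $y$ of the state with
respect to $v_i$, in a direction $\hat v$, solves $\tilde Ly=\hat v\chi_{\cO_i}$ with
$y(0)=0$. The corresponding derivative of $J_i$ is
\begin{equation}\label{gradient}
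\alpha_i\int_0^T\!\!\int_{\cO_{i,d}}(w-w_{i,d})y+\mu_i\int_0^T\!\!\int_{\cO_i}v_i\hat v
 =\int_0^T\!\!\int_{\cO_i}(\alpha_i\phi_i+\mu_iv_i)\hat v.
\end{equation}
Since $J_i$ is convex in $v_i$, the pair is an equilibrium exactly when
$v_i=-\eps_i\phi_i$ on $\cO_i\times(0,T)$ for both $i$.
\end{proof}

\subsection{Null controllability}

\begin{proposition}\label{observability}
Assume \eqref{small} and either {\rm(H1)} or {\rm(H2)}. There are $K,C>0$ such that, with
$\theta(t)=e^{-K/\sqrt{T-t}}$, all solutions of \eqref{adj} with
$L,\tilde L\in\mathcal L_M$ satisfy
\[
|\psi(0)|_2+\|\theta\gamma_1\|+\|\theta\gamma_2\|\le C\|\psi\|_{\cO}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the weights.} Assume (H2). Choose a ball
$\omega_2\subset U\cap\cO\cap\cO_{2,d}$ disjoint from $\cO_{1,d}$. Choose a ball
$\omega_1\subset U\cap\cO\cap\cO_{1,d}$, inside $\cO_{2,d}$ if possible. Then
$\chi_{\cO_{2,d}}$ equals a constant $\sigma\in\{0,1\}$ on $\omega_1$. With
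$h_1=\gamma_1+\sigma\gamma_2$ and $h_2=\gamma_2$ we have
\[
L^*\psi=\chi_{\cO_{1,d}}h_1+(\chi_{\cO_{2,d}}-\sigma\chi_{\cO_{1,d}})h_2,
\]
and the coefficient of $h_2$ vanishes on $\omega_1$. Take $\eta_1,\eta_2$ from Lemma
\ref{ordered}, and form $\rho_j$ and $I_j$ with the same $\lambda$ and $s$. Then
$\rho_1\le\rho_2$ outside $\omega_1$. Also $\rho_1=\rho_2$ on $\cO_2\setminus\cO$, because
this set misses $U$. Since $\rho_j\le1$, we obtain
\begin{equation}\label{key}
L^*\psi=h_j\ \text{ on }\omega_j,\qquad
\rho_1|L^*\psi|\le\sum_j\rho_j|h_j|,\qquad
\rho_j|\tilde Lh_j|\le C(\rho_1+\chi_{\cO})|\psi|.
\end{equation}
Under (H1), the same relations hold with the single index $j=1$: take
$h_1=\gamma_1+\gamma_2$, a ball $\omega_1\subset\cO\cap\cO_{1,d}$ and any
$\omega_1$-weight. The geometry plays no further role.

\emph{Step 2: the estimate for $h_j$.} Let $0\le\kappa\in C_c^\infty(\omega_j)$ equal $1$
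on an open neighbourhood of the critical set of $\eta_j$. Put $m=\kappa\tau^7\rho_j^2$ and
$R=\|\rho_1\psi\|+\|\psi\|_{\cO}$. Apply Lemma \ref{carleman} to $h_j$, with this
neighbourhood as $\omega$. For large $s$ the lower order terms of $\tilde L$ are absorbed,
and the third relation in \eqref{key} gives
\[
I_j(h_j)^2\le CR^2+C\int_Qmh_j^2.
\]
By Leibniz's rule and \eqref{derivatives}, $L(mh_j)$ is a linear combination of
$\tilde Lh_j$, $h_j$, $\nabla h_j$, $\nabla^2h_j$ and $\nabla\Delta h_j$. Its coefficients
vanish outside $\cO$ and are bounded by $C\tau^{11}\rho_j^2\le C\rho_j$. Since $m$
vanishes at $t=0$ and $t=T$, the first relation in \eqref{key} gives
\[
\int_Qmh_j^2=\int_Qmh_j\,L^*\psi=\int_Q\psi\,L(mh_j)
 \le C\|\psi\|_{\cO}\big(R+I_j(h_j)\big).
\]
By Young's inequality, $I_j(h_j)\le CR$.

\emph{Step 3: the estimate for $\psi$.} Apply Lemma \ref{divergence} to $\psi$, with the
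weight $\eta_1$, $g=L^*\psi-c_0\psi$ and $G=c_1\psi$. The second relation in \eqref{key}
and Step 2 show that $\|\rho_1L^*\psi\|\le CR$. Therefore
\[
\|\tau^3\rho_1\psi\|\le C\|\tau\rho_1\psi\|+C\|\psi\|_{\cO}.
\]
Fix $s$ so large that the first term on the right is absorbed. Then choose $K$ so that
$\theta\le\rho_1$ for $T/2\le t<T$. We get
\begin{equation}\label{late}
\int_{T/2}^T\theta^2|\psi|_2^2\,dt\le C\|\psi\|_{\cO}^2.
\end{equation}

\emph{Step 4: the energy bound.} Let $S(t)=\sup_{[0,t]}|\psi|_2$. By \eqref{energy} and
\eqref{small},
\[
\sum_i\sup_{[0,t]}|\gamma_i|_2\le(\eps_1+\eps_2)ET\,S(t),\qquad
S(t)\le E|\psi(t)|_2+\tfrac12S(t).
\]
Thus $S(t)\le2E|\psi(t)|_2$, and \eqref{late} holds with $S$ in place of $|\psi|_2$. As
$S$ is nondecreasing, it follows that
$S(0)^2+\int_0^T\theta^2S^2\,dt\le C\|\psi\|_{\cO}^2$. This proves the proposition,
because $|\gamma_i(t)|_2\le CS(t)$.
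\end{proof}

With this $\theta$, the condition on the targets is
\begin{equation}\label{targets}
\mathcal N:=|u_0-\bar u_0|_2
 +\sum_i\|\theta^{-1}(\zeta_{i,d}-\bar u)\|_{\cO_{i,d}}<\infty.
\end{equation}
It places no restriction on $u_0\in L^2(\Omega)$.

\begin{theorem}\label{linear}
Let $F\equiv0$. Assume \eqref{small}, \eqref{targets}, and either {\rm(H1)} or {\rm(H2)}.
Then there is a leader $f\in L^2(\cO\times(0,T))$ such that the solution of \eqref{state},
with the Nash equilibrium associated with $f$, satisfies $u(T)=\bar u(T)$. Exactly one
such leader minimizes $J$, and it satisfies $\|f\|_{\cO}\le C\mathcal N$.
\end{theorem}

\begin{proof}
We show that there is a constant $C_0$ with the following property:
\begin{equation}\label{uniform}
\text{for all $L,\tilde L\in\mathcal L_M$, some $f$ with
$\|f\|_{\cO}\le C_0\mathcal N$ gives $w(T)=0$ in \eqref{opt}.}
\end{equation}
Test the equations in \eqref{opt} with $\psi$ and $\gamma_i$. The coupling terms cancel,
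and we are left with
\[
\int_\Omega w(T)\psi_T=\int_0^T\!\!\int_{\cO}f\psi-\ell(\psi_T),\qquad
\ell(\psi_T)=\sum_i\int_0^T\!\!\int_{\cO_{i,d}}w_{i,d}\gamma_i-\int_\Omega w_0\psi(0).
\]
Proposition \ref{observability} gives $|\ell(\psi_T)|\le C_0\mathcal N\|\psi\|_{\cO}$.
Hence $\psi|_{\cO\times(0,T)}\mapsto\ell(\psi_T)$ is a well defined bounded linear
functional on a subspace of $L^2(\cO\times(0,T))$. By the Riesz theorem, applied in the
closure of this subspace, it is represented by some $f$ of norm at most $C_0\mathcal N$.
This proves \eqref{uniform}.

Now take $L=\tilde L=L_0$ and use Proposition \ref{nash}. The leaders for which $w(T)=0$
form a nonempty closed affine subspace, which has a unique element of least norm.
\end{proof}

\begin{remark}\label{compare}
We compare the hypotheses with those of \cite{YL}. Condition \eqref{small} holds when
$\max_i\alpha_i/\min_i\mu_i$ is small. The weight imposed on the targets in \cite{YL} is
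built from Carleman weights with a large parameter $s$, and is at most
$C_se^{-cs/\sqrt{T-t}}$ with $c>0$ independent of $s$. For large $s$ this is at most
$C_s\theta$, so our theorems also hold with that weight.

When the observation sets differ, the proof in \cite{YL} starts from open sets
$\omega_j\subset\cO\cap\cO_{j,d}$ such that, after relabelling, $\omega_2$ misses
$\cO_{1,d}$. It then uses $\omega_j$-weights $\eta_j$ that agree outside a compact subset
of $\cO$. These can exist only if some component $U$ of $\cO$ meets both $\omega_1$ and
$\omega_2$. Otherwise the function equal to $\eta_2$ on the components that meet
$\omega_1$, and to $\eta_1$ elsewhere, would be of class $C^4$, vanish on $\Gamma$, and
have no critical point. So (H2) holds whenever that proof applies.
\end{remark}

\section{The semi-linear case}

Let $M_F$ be the Lipschitz constant of $F$, and take $M=\|(a,B)\|_{L^\infty(Q)}+M_F$ in
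Section 3. For a measurable $c:Q\to\R^{n+1}$ with $|c|\le M_F$, the operator
$L_c=L_0-c\cdot D$ belongs to $\mathcal L_M$. We write $F'$ for the gradient of $F$.

\subsection{The optimality system}

Suppose first that $F\in C^1$. Replace $v_i$ by $v_i+\delta\hat v$, and write the new
state as $u+\delta y^\delta$. Then
\[
L_{c^\delta}y^\delta=\hat v\chi_{\cO_i},\qquad y^\delta(0)=0,\qquad
c^\delta=\int_0^1F'(Du+\nu\delta Dy^\delta)\,d\nu.
\]
So $y^\delta$ is bounded in $X$, and $c^\delta\to\tilde c:=F'(Du)$ in measure as
$\delta\to0$. Let $y$ solve $L_{\tilde c}y=\hat v\chi_{\cO_i}$ with $y(0)=0$. Then
$L_{c^\delta}(y^\delta-y)=(c^\delta-\tilde c)\cdot Dy\to0$ in $L^2(Q)$, and hence
$y^\delta\to y$ in $X$. Formula \eqref{gradient} therefore holds with
$\tilde L=L_{\tilde c}$. The derivatives of $J_i$ with respect to $v_i$, $i=1,2$, vanish
exactly when
\begin{equation}\label{quasi}
v_i=-\eps_i\phi_i|_{\cO_i\times(0,T)},\qquad
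L_{\tilde c}^*\phi_i=(u-\zeta_{i,d})\chi_{\cO_{i,d}},\qquad\phi_i(T)=0\qquad(i=1,2).
\end{equation}

For a Lipschitz function $F$, let $\partial_\delta F(\xi)$ be the closed convex hull of
the values of $F'$ at the points of differentiability within distance $\delta$ of $\xi$.
Clarke's gradient \cite{C} is $\partial F(\xi)=\bigcap_{\delta>0}\partial_\delta F(\xi)$.

\begin{definition}\label{defquasi}
The pair $(v_1,v_2)$ is a Nash quasi-equilibrium for $f$ if \eqref{quasi} holds for some
measurable $\tilde c$ with $\tilde c\in\partial F(Du)$ almost everywhere in $Q$.
\end{definition}

For $F\in C^1$ we have $\partial F=\{F'\}$, and this is the definition of \cite{AFS,YL}.

\subsection{Exact controllability}

\begin{theorem}\label{semilinear}
Let $F$ be globally Lipschitz. Assume either {\rm(H1)} or {\rm(H2)}, and assume
\eqref{small} and \eqref{targets} for the above value of $M$. Then there are a leader $f$
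with $\|f\|_{\cO}\le C\mathcal N$ and an associated Nash quasi-equilibrium, in the sense
of Definition \ref{defquasi}, such that the solution of \eqref{state} satisfies
$u(T)=\bar u(T)$.
\end{theorem}

\begin{proof}
For $c,\tilde c$ bounded by $M_F$, consider the solutions of \eqref{opt} with $L=L_c$,
$\tilde L=L_{\tilde c}$, $\|f\|_{\cO}\le C_0\mathcal N$ and $w(T)=0$. Let $W(c,\tilde c)$
be the set of their first components $w$. It suffices to find $c,\tilde c,w$ such that
\begin{equation}\label{fixed}
w\in W(c,\tilde c),\qquad c\cdot Dw=F(D\bar u+Dw)-F(D\bar u),\qquad
\tilde c\in\partial F(D\bar u+Dw),
\end{equation}
for then $u=\bar u+w$ satisfies \eqref{state}, \eqref{goal} and \eqref{quasi}.

The set $W(c,\tilde c)$ is convex, and it is nonempty by \eqref{uniform}. By
\eqref{apriori} it lies in a fixed closed ball $\mathcal B$ of $X$, which is compact in
$Y$. It also has the following closure property.
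\begin{itemize}
\item[$(*)$] If $(c_k,\tilde c_k)\to(c,\tilde c)$ weakly-$*$ in $L^\infty$,
$w_k\in W(c_k,\tilde c_k)$, and $w_k\to w$ in $Y$, then $w\in W(c,\tilde c)$.
\end{itemize}
Indeed, along a subsequence the controls converge weakly, and the solutions of \eqref{opt}
converge weakly in $X^3$ and strongly in $Y^3$. We may thus pass to the limit in each
product and in the values at $t=0$ and $t=T$.

Suppose that $F\in C^1$. For $z\in\mathcal B$ put
\[
\Lambda(z)=W\Big(\int_0^1F'(D\bar u+\nu Dz)\,d\nu,\ F'(D\bar u+Dz)\Big)\subset\mathcal B.
\]
If $z_k\to z$ in $Y$, the two coefficients converge boundedly in measure, hence
weakly-$*$. By $(*)$, the graph of $\Lambda$ is closed. Kakutani's theorem, in the form of
\cite{G}, states that a map with closed graph from a nonempty compact convex subset of a
Banach space to its nonempty convex subsets has a fixed point. A point $w\in\Lambda(w)$
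satisfies \eqref{fixed}. This construction uses only that $\bar u\in X$, and not the
equation for $\bar u$.

For general $F$, let $F_k$ be its mollification at scale $1/k$. Then $|F_k'|\le M_F$ and
$F_k\to F$ uniformly. Take $(c_k,\tilde c_k,w_k)$ satisfying \eqref{fixed} for $F_k$, with
the same $\bar u$. Along a subsequence, $(c_k,\tilde c_k)\to(c,\tilde c)$ weakly-$*$,
$w_k\to w$ in $Y$, and $Dw_k\to Dw$ almost everywhere. The first condition in
\eqref{fixed} passes to the limit by $(*)$, and the second by uniform convergence. At
almost every point and for each $\delta>0$, the vector $\tilde c_k=F_k'(D\bar u+Dw_k)$
eventually lies in the closed convex set $\partial_\delta F(D\bar u+Dw)$. By Mazur's lemma,
suitable convex combinations of the tails of $(\tilde c_k)$ converge to $\tilde c$ almost
everywhere. This gives the third condition.
\end{proof}

\end{document}
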